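# On a Short Proof of the Semigraphoid Property of Additive Conditional Independence With Application to the Precision Operator

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Li, Chun, and Zhao that additive conditional independence is a semi-graphoid. Decomposition, weak union, and contraction are read off together from one orthogonal sum of subspaces. The argument rests on the projection theorem alone, contains no computation with operators, and needs no assumption of disjointness, finite dimension, or nondegeneracy. The same subspaces give a short proof, without block inversion, that zero blocks of the additive precision operator characterize the relation. An example shows that the closure and invertibility conventions behind the two theorems cannot be dropped.

**Key words and phrases:** Additive conditional independence; additive precision operator; conditional orthogonality; global Markov property; innovation space; semi-graphoid.

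## 1 Introduction

Much of the reasoning in graphical models uses conditional independence only through four rules, known as the semi-graphoid axioms. See Dawid (1979), Pearl and Verma (1987), and Lauritzen (1996). Li, Chun, and Zhao (2014), henceforth LCZ, took advantage of this to build nonparametric graphical models on a different relation, additive conditional independence (ACI), which can be estimated by one-dimensional smoothing. For later developments, see Lee, Li, and Zhao (2016) and Tao, Li, and Xue (2021).

Specifically, ACI of $U$ and $V$ given $W$ asks that additive functions of $U$ be uncorrelated with additive functions of $V$ once their best additive predictors from $W$ are subtracted. The main theorem of LCZ, their Theorem 2, says that this relation is a semi-graphoid. Their Theorem 6 then identifies the relation with the vanishing of a block of the additive precision operator.

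ACI is an instance of conditional orthogonality in a Hilbert space, whose connection with the axioms is well known. See Lauritzen (1996, page 31), Dawid (2001), Lindquist and Picci (2015, Section 2.4), and Amini, Aragam, and Zhou (2022). Our concern is the proof. The two spaces compared in the definition of ACI both change with the conditioning set, and LCZ spend most of their argument tracking these changes. We hold one space fixed and split the other into two orthogonal pieces. The three nontrivial axioms then say that a space is orthogonal to a sum exactly when it is orthogonal to each summand.

Section 2 states the semi-graphoid theorem, and section 3 compares our proof with earlier ones. Section 4 treats the precision operator. Section 5 examines the two conventions under which the theorems hold, and section 6 concludes. The proofs, which use no result of LCZ, are collected in the Appendix.

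## 2 Semi-graphoid axioms and innovation spaces

Let $\Gamma=\{1,\dots,p\}$. We recall the axioms in the form used by LCZ.

**Definition 1.** A set $\mathcal R$ of triples of subsets of $\Gamma$ is a *semi-graphoid* if, for all $A,B,C,D\subseteq\Gamma$,

1. (symmetry) $(A,C,B)\in\mathcal R$ implies $(B,C,A)\in\mathcal R$;
2. (decomposition) $(A,C,B\cup D)\in\mathcal R$ implies $(A,C,B)\in\mathcal R$;
3. (weak union) $(A,C,B\cup D)\in\mathcal R$ implies $(A,B\cup C,D)\in\mathcal R$;
4. (contraction) $(A,C,B)\in\mathcal R$ and $(A,B\cup C,D)\in\mathcal R$ imply $(A,C,B\cup D)\in\mathcal R$.

Consider a random vector $X=(X^1,\dots,X^p)^\top$. Write $L_2(P_X)$ for the Hilbert space of its centered, square-integrable functions, with $\langle f,g\rangle=E[f(X)g(X)]$. For each $i$, fix any family $\mathcal A_i\subseteq L_2(P_{X^i})$. For $A\subseteq\Gamma$, let $\mathcal H_A$ be the closed linear span of $\bigcup_{i\in A}\mathcal A_i$, with $\mathcal H_\emptyset=\{0\}$. We call

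$$\mathcal H_{B|C}=\mathcal H_{B\cup C}\cap\mathcal H_C^\perp$$

the *innovation space* of $B$ given $C$.

**Definition 2** (LCZ). The subvectors $X^A$ and $X^B$ are *additively conditionally independent* given $X^C$ if $\mathcal H_{A|C}\perp\mathcal H_{B|C}$. We denote this by $A\perp\!\!\!\perp_+B\mid C$.

The only tool we need is the projection theorem: if $\mathcal M\subseteq\mathcal N$ are closed subspaces of a Hilbert space, then $\mathcal N=\mathcal M\oplus(\mathcal N\cap\mathcal M^\perp)$, where $\oplus$ denotes an orthogonal sum. In our notation,

$$\mathcal H_{B\cup C}=\mathcal H_C\oplus\mathcal H_{B|C}\qquad\text{for all }B,C\subseteq\Gamma.\tag{1}$$

**Theorem 1** (LCZ, Theorem 2). *The relation $\perp\!\!\!\perp_+$ is symmetric and, for all $A,B,C,D\subseteq\Gamma$, disjoint or not,*

$$A\perp\!\!\!\perp_+B\cup D\mid C\quad\iff\quad A\perp\!\!\!\perp_+B\mid C\ \text{ and }\ A\perp\!\!\!\perp_+D\mid B\cup C.\tag{2}$$

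*That is, $\{(A,C,B):A\perp\!\!\!\perp_+B\mid C\}$ is a semi-graphoid.*

LCZ write their additive spaces as sums $\sum_{i\in A}\mathcal A_i$ of subspaces, with no closure sign, and then project onto them. So either closures are understood, or the projections are assumed to exist. Our proof covers both readings. If the projections exist, then (1) holds for the unclosed sums, and the proof applies to them word for word. Section 5 shows that the theorem is false if neither reading is adopted.

## 3 Relation with earlier proofs

The proof of Theorem 1 consists of two immediate consequences of (1):

$$A\perp\!\!\!\perp_+B\mid C\iff\mathcal H_A\perp\mathcal H_{B|C},\tag{3}$$

$$\mathcal H_{B\cup D|C}=\mathcal H_{B|C}\oplus\mathcal H_{D|B\cup C}.\tag{4}$$

Neither is new. The first is a standard form of conditional orthogonality (Lindquist and Picci, 2015, Section 2.4), and it is condition 4 in Theorem 1 of LCZ. The second is the Gram–Schmidt splitting behind sequential sums of squares. Our observation is that nothing else is required.

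The proof in LCZ starts from three geometric identities stated without proof, and derives seven equivalent forms of ACI. It then verifies the axioms one at a time. Weak union and contraction each take a separate calculation with residual projections, in their displays (25)–(30).

The shortest earlier route known to us is the Hilbert space version of the textbook proof of the chain rule for conditional independence (Kallenberg, 2002, Propositions 6.6 and 6.8). With $P_C$ the projection onto $\mathcal H_C$, it runs as follows.

1. Pass from Definition 2 to a one-sided form such as (3).
2. Identify the projection onto $\mathcal H_{B|C}$ with $P_{B\cup C}-P_C$, so that ACI becomes the prediction criterion $P_{B\cup C}f=P_Cf$ for all $f\in\mathcal H_A$.
3. Obtain contraction by chaining two such equalities.
4. Obtain decomposition by applying $P_{B\cup C}$ to $P_{B\cup C\cup D}f=P_Cf$ and using the tower property. Substitute back to obtain weak union.

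A variant replaces the tower property by the Pythagorean theorem and the monotonicity of prediction errors.

Our proof keeps step 1 and replaces steps 2–4 by (4). That identity does not involve $A$ and holds without any independence hypothesis. Thus there is no prediction criterion to establish, no operator to manipulate, and no need to treat the two directions of (2) separately. The saving is large relative to LCZ. It is necessarily smaller relative to the prediction argument, which is already short. We have not seen the theorem proved in this way, although so elementary an argument may have been noticed before.

## 4 Zero blocks of the additive precision operator

Criterion (3) also shortens the proof of the second structural theorem of LCZ. Write $\mathcal H_i=\mathcal H_{\{i\}}$, and equip $\mathcal H_1\times\dots\times\mathcal H_p$ with the inner product $\langle f,g\rangle_\oplus=\sum_i\langle f_i,g_i\rangle$. Let $S$ be the bounded map from this product to $L_2(P_X)$ given by $Sf=f_1+\dots+f_p$.

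**Definition 3** (LCZ). The *additive covariance operator* is $\Upsilon=S^*S$, so that

$$\langle f,\Upsilon g\rangle_\oplus=\langle Sf,Sg\rangle.\tag{5}$$

We call $\Upsilon$ *invertible* if it has a bounded inverse defined on the whole product. This inverse, $\Theta=\{\Theta_{ij}\}$, is the *additive precision operator*.

Equation (5) is equation (8) of LCZ, and a bounded inverse is the condition under which they introduce the blocks $\Theta_{AB}=\{\Theta_{ij}:i\in A,\ j\in B\}$.

**Theorem 2** (LCZ, Theorem 6). *If $\Upsilon$ is invertible and $A,B,C$ partition $\Gamma$, then $A\perp\!\!\!\perp_+B\mid C$ if and only if $\Theta_{AB}=0$.*

LCZ prove this by establishing block inversion formulas for operators, applying them twice, and interpreting the resulting Schur complement. We instead note that $\Theta$ maps $\mathcal H_B$ onto the innovation space $\mathcal H_{B|A\cup C}$, so that no block has to be inverted. This is the subspace form of the classical link between the columns of a precision matrix and regression residuals, which underlies the method of Meinshausen and Bühlmann (2006). For a related characterization for Hilbert-valued data, see Waghmare, Masak, and Panaretos (2023).

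At the end of their section 5, LCZ ask whether graph separation implies ACI when the three sets do not partition $\Gamma$. Under their invertibility assumption it does, by the standard device of enlarging the separated sets (see Lauritzen, 1996, Chapter 3).

**Corollary 1.** *Suppose $\Upsilon$ is invertible. Let $\mathcal G$ be an undirected graph on $\Gamma$ such that $\{i\}\perp\!\!\!\perp_+\{j\}\mid\Gamma\setminus\{i,j\}$ for all distinct nonadjacent $i,j$. If $A,B,C$ are disjoint and every path from $A$ to $B$ meets $C$, then $A\perp\!\!\!\perp_+B\mid C$.*

## 5 Closure and invertibility

We now confirm that our conventions have not weakened either theorem. It is known that sums of marginal function spaces need not be closed (Rüschendorf and Thomsen, 1998). The next example shows that this affects both theorems, even when each $\mathcal A_i$ is the full space $L_2(P_{X^i})$.

**Proposition 1.** *Let $K,Z,T$ be independent, where $Z$ and $T$ are Bernoulli$(1/2)$, $K$ has support $\{0,1,2,\dots\}$, and $EK^2=\infty$. Let*

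$$X=(K,\ K+Z,\ Z,\ T,\ ZT)^\top,\qquad\mathcal A_i=L_2(P_{X^i}).$$

1. *If each $\mathcal H_A$ is replaced by the unclosed sum $\sum_{i\in A}\mathcal A_i$, then the relation in Definition 2 violates both weak union and contraction.*
2. *With or without closures, $\{3\}\perp\!\!\!\perp_+\{5\}\mid\{1,2,4\}$. Yet $\Upsilon$ is injective, and the $(3,5)$ block of its inverse is defined on all of $\mathcal A_5$ and is nonzero.*

Thus Theorem 1 fails for arbitrary unclosed sums, and "invertible" cannot be relaxed to "injective" in Theorem 2.

## 6 Conclusions

The semi-graphoid property of ACI expresses the fact that the innovation from two groups of variables is the orthogonal sum of their successive innovations. The precision operator characterization expresses the fact that the block columns of $\Theta$ have innovation spaces as their ranges. Neither proof uses that the nodes are scalar, so both apply unchanged to vector-valued and function-valued nodes.

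## Appendix: proofs

### Proof of Theorem 1

Symmetry is built into Definition 2.

The space $\mathcal H_{A\cup C}$ is generated by $\mathcal H_C$ and $\mathcal H_A$ and also, by (1), by $\mathcal H_C$ and $\mathcal H_{A|C}$. So a vector orthogonal to $\mathcal H_C$ is orthogonal to $\mathcal H_{A|C}$ iff it is orthogonal to $\mathcal H_A$. Applied to the vectors of $\mathcal H_{B|C}$, this is (3).

Using (1) twice,

$$\mathcal H_{B\cup C\cup D}=\mathcal H_C\oplus\mathcal H_{B|C}\oplus\mathcal H_{D|B\cup C},$$

and taking the part orthogonal to $\mathcal H_C$ gives (4).

By (3) and (4), the left side of (2) says that $\mathcal H_A$ is orthogonal to $\mathcal H_{B|C}\oplus\mathcal H_{D|B\cup C}$, and the right side says that it is orthogonal to each summand. This proves (2), whose forward direction is decomposition and weak union and whose reverse direction is contraction. ∎

### Proof of Theorem 2

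The map $S$ has the bounded left inverse $\Theta S^*$, so it is injective and carries closed subspaces to closed subspaces. We may therefore identify each $h\in\mathcal H_\Gamma$ with its unique tuple of components, and $\mathcal H_D$ with the tuples that vanish outside $D$. Orthogonality continues to refer to $L_2(P_X)$.

By (5), $(\Upsilon h)_i=0$ iff $h\perp\mathcal H_i$. Hence, with $P$ the projection onto $\mathcal H_{A\cup C}$,

$$\Theta\mathcal H_B=\{h\in\mathcal H_\Gamma:h\perp\mathcal H_{A\cup C}\}=\{g-Pg:g\in\mathcal H_B\},$$

where the last equality holds because $\mathcal H_\Gamma=\mathcal H_B+\mathcal H_{A\cup C}$.

Now $\Theta_{AB}=0$ means that every member of this space has zero components in $A$. Since each $g\in\mathcal H_B$ has zero components in $A$, this means that $Pg\in\mathcal H_C$ for all $g\in\mathcal H_B$. By (1), $Pg\in\mathcal H_C$ iff $Pg\perp\mathcal H_{A|C}$, and this holds iff $g\perp\mathcal H_{A|C}$, because $g-Pg\perp\mathcal H_{A\cup C}$. Thus $\Theta_{AB}=0$ iff $\mathcal H_B\perp\mathcal H_{A|C}$, which is $A\perp\!\!\!\perp_+B\mid C$ by (3) and symmetry. ∎

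### Proof of Corollary 1

Let $A'$ consist of $A$ and all nodes reachable from $A$ by paths avoiding $C$, and let $B'=\Gamma\setminus(A'\cup C)$. Then $B\subseteq B'$, and no edge joins $A'$ to $B'$. By Theorem 2, $\Theta_{ij}=0$ for all $i\in A'$ and $j\in B'$. Theorem 2 for the partition $A',B',C$ now gives $A'\perp\!\!\!\perp_+B'\mid C$. Decomposition and symmetry yield $A\perp\!\!\!\perp_+B\mid C$. ∎

### Proof of Proposition 1

The spaces $\mathcal A_3,\mathcal A_4,\mathcal A_5$ are spanned, respectively, by

$$z=Z-\tfrac12,\qquad t=T-\tfrac12,\qquad y=ZT-\tfrac14=\tfrac12z+\tfrac12t+zt.$$

The functions $t$ and $zt$ are orthogonal to each other and to every square-integrable function of $(K,Z)$.

Let $\mathcal M=\mathcal A_1+\mathcal A_2$. We first show that $z\in\overline{\mathcal M}\setminus\mathcal M$. As $n\to\infty$,

$$\min(K+Z,n)-\min(K,n)=Z\,1_{\{K<n\}}\longrightarrow Z$$

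in mean square, so centering gives $z\in\overline{\mathcal M}$. Next, suppose $f(K)+g(K+Z)=cz$ with $f\in\mathcal A_1$ and $g\in\mathcal A_2$. Comparing $Z=1$ with $Z=0$ at $K=k$ gives $g(k+1)-g(k)=c$ for every $k\ge0$. Since $g(K+Z)$ is square-integrable and $EK^2=\infty$, we get $c=0$. Then $g$ is constant and centered, so $g=0$ and $f=0$. Hence $z\notin\mathcal M$, and the sum $\mathcal A_1+\mathcal A_2+\mathcal A_3$ is direct.

1. In this part, $\perp\!\!\!\perp_+$ refers to unclosed sums. Suppose $m+cy\perp\mathcal M$ with $m\in\mathcal M$. Then $m+cz/2$ is orthogonal to $\mathcal M$ and lies in $\overline{\mathcal M}$, so it is zero. This forces $c=0$ and $m=0$. Thus $(\mathcal M+\mathcal A_5)\cap\mathcal M^\perp=\{0\}$, and

   $$\{5\}\perp\!\!\!\perp_+B\mid\{1,2\}\qquad\text{for every }B.\tag{6}$$

   With $B=\{3,4\}$, weak union would give $\{5\}\perp\!\!\!\perp_+\{4\}\mid\{1,2,3\}$. But $y-z/2$ and $t$ belong to the two corresponding innovation spaces, and $\langle y-z/2,t\rangle=1/8$.

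   Also, $\{4\}\perp\!\!\!\perp_+\{1,2\}\mid\emptyset$ holds by independence, and $\{4\}\perp\!\!\!\perp_+\{5\}\mid\{1,2\}$ holds by (6). Contraction would give $\{4\}\perp\!\!\!\perp_+\{1,2,5\}\mid\emptyset$, whereas $\langle t,y\rangle=1/8$.

2. Because $z\in\overline{\mathcal M}$, the innovation space of $\{3\}$ given $\{1,2,4\}$ is $\{0\}$ with or without closures. So the stated ACI relation holds.

   If $f_1+f_2+az+bt+cy=0$ with $f_1\in\mathcal A_1$ and $f_2\in\mathcal A_2$, then inner products with $zt$ and $t$ give $c=b=0$. The other terms vanish because $\mathcal A_1+\mathcal A_2+\mathcal A_3$ is direct. Therefore $S$ is injective, and so is $\Upsilon=S^*S$.

   Finally, the tuple $h=(0,0,-z/2,-t/2,y)$ has sum $zt$, which is orthogonal to $\mathcal A_1,\dots,\mathcal A_4$. Since $\langle y,zt\rangle=1/16$ and $\langle y,y\rangle=3/16$, equation (5) gives $\Upsilon h=(0,0,0,0,y/3)$. The $(3,5)$ block of the inverse therefore sends $y$ to $-3z/2\neq0$. ∎
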